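# A Short Proof of the Prophet Inequality under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that must select one of $n$ arriving agents may see their values only through $\varepsilon$-locally differentially private (LDP) reports. Azize, Molina, Richard and Perchet proved that, for independent values, the tight competitive ratio against a prophet under the same constraint is $(1+e^{-\varepsilon})/2$. Their proof first solves the online mechanism design problem and then reduces every instance to one with two agents. We give a short proof that needs neither step. Privacy keeps each posterior mean within a factor $e^{\varepsilon}$ of the prior mean, and two applications of convexity turn this fact into the sharp bound. The conclusion is also stronger: the ratio holds for every fixed choice of mechanisms, and a single threshold with a deadline achieves it.

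## 1 Introduction

In an online stopping problem, options are inspected one at a time and a rejected option is lost for good. Prophet inequalities measure the cost of not knowing the future. For independent nonnegative values, a good stopping rule earns at least half of the expected maximum.

Hiring shows why privacy matters here. A candidate may want the job without wanting the employer to hold an exact test score. Under Local Differential Privacy (LDP), the candidate sends a randomized report whose law changes by at most a factor $e^{\varepsilon}$ when the score changes. The employer decides from the reports, but its payoff is the true quality of the person hired.

Azize et al. [2026] introduced this model, together with a *private prophet* who also receives only $\varepsilon$-LDP reports but reads all of them before choosing. Their prophet inequality (Theorem 6.3 of their paper) states that the worst-case ratio between the online value and the private prophet's value is $(1+e^{-\varepsilon})/2$. They name two reasons why the ratio can exceed $1/2$. The online decision maker can design its own mechanisms, and privacy restricts the possible laws of the posterior means. We ask:

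> *Does the restriction on posterior means explain the sharp constant by itself?*

**Contributions.** We show that it does, with two consequences.

1. **A short proof of the tight ratio.** The lower bound uses privacy once, to show that a posterior mean stays within a factor $e^{\varepsilon}$ of the prior mean (Lemma 2). The rest is a prophet inequality for random variables with this property (Proposition 3). There is no optimization over mechanisms, no dynamic program and no induction on the number of agents. The proof relies on no earlier result about stopping or privacy.

2. **A threshold rule for arbitrary mechanisms.** The decision maker can adopt the prophet's mechanisms, whatever they are. It then accepts the first posterior mean above a fixed threshold, and stops at a fixed deadline if none has appeared (Theorem 1).

**Table 1. Guarantees against the private prophet.**

| Mechanisms used online | Stopping rule | Ratio | Reference |
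|---|---|---|---|
| The prophet's | Backward induction | $1/2$ | Assaf et al. [1998] |
| Optimized for stopping | Backward induction | $(1+e^{-\varepsilon})/2$ | Azize et al. [2026] |
| The prophet's | One threshold and a deadline | $(1+e^{-\varepsilon})/2$ | Theorem 1 |

## 2 Related Work

The closest work is that of Azize et al. [2026], which contains the only earlier proof of the theorem that we know of. They derive the optimal private stopping rule and then adapt the reduction of Hill and Kertz [1981a]. The first value is replaced by a constant, and the last two values are repeatedly merged into a long shot, that is, a value that is rarely nonzero. Most of their work is a case analysis that controls the private prophet during a merge. We keep their extremal instance and replace the whole lower-bound argument.

The classical prophet inequality goes back to Krengel and Sucheston [1977]. Samuel-Cahn [1984] showed that one threshold, with a forced stop at the end, achieves the ratio $1/2$. The idea of defining the threshold by a balance equation is also hers, and our equation (4) is a private variant of it. Zhang [2026] gives a recent account of such thresholds. The passage from noisy observations to posterior means is due to Assaf et al. [1998].

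For variables confined to one common interval, sharp comparisons were obtained by Hill and Kertz [1981b] and Hill [1983]. Hill's result covers Proposition 3 when all the means are equal, whereas here the interval changes from one agent to the next. Our inequality (6) is a form of the balayage bound used by Hill and Kertz, which compares a bounded variable with one supported on the endpoints of its interval.

On the privacy side, randomized response is due to Warner [1965]. It is well known that LDP limits how far a posterior can move from the prior [Evfimievski et al., 2003], and this property is studied in its own right as local information privacy [Jiang et al., 2020]. Lemma 2 is its immediate consequence for means.

## 3 Model

We work in the setting of Azize et al. [2026]. Section 3.1 recalls the privacy constraint and Section 3.2 defines the two values to be compared.

**Notations.** Write $[n]=\{1,\dots,n\}$ and $a_{i:j}=(a_i,\dots,a_j)$. For $\varepsilon\in[0,\infty)$, set
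$$
K=e^{\varepsilon},\qquad p=\frac{K}{K+1},\qquad C_\varepsilon=\frac{1+e^{-\varepsilon}}{2}=\frac1{2p}.
$$
We will use that $p(K+1)=K$ and $2p\ge 1$. Relations between random variables hold almost surely.

### 3.1 Local Differential Privacy

A mechanism is a Markov kernel $Q$ from $\mathbb R_+$ to an arbitrary measurable space of reports. It is $\varepsilon$-LDP if
$$
Q(S\mid x)\le K\,Q(S\mid x')\qquad\text{for all } x,x' \text{ and all measurable } S. \tag{1}
$$
Let $\mathcal Q_\varepsilon$ be the class of such mechanisms. One example is *randomized response*, which takes a bit computed from $x$, reports it with probability $p$, and reports the opposite bit otherwise.

### 3.2 Online Stopping and the Private Prophet

Let $\mathcal C_n$ be the set of sequences $\mathbf X=X_{1:n}$ of independent nonnegative random variables whose means $\mu_i=\mathbb E[X_i]$ are finite and not all zero. Given mechanisms $Q_{1:n}\in\mathcal Q_\varepsilon^n$, agent $i$ reports $Z_i\sim Q_i(\cdot\mid X_i)$, and the pairs $(X_i,Z_i)$ are independent. The online value is
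$$
\mathcal W_\varepsilon(\mathbf X)=\sup_{Q_{1:n}\in\mathcal Q_\varepsilon^n}\ \sup_\tau\ \mathbb E[X_\tau],
$$
where $\tau\in[n]\cup\{\infty\}$ ranges over stopping times of the reports and $X_\infty=0$.

The *posterior means* $Y_i=\mathbb E[X_i\mid Z_i]$ are independent and satisfy $\mathbb E[Y_i]=\mu_i$. Since the pairs are independent, we also have $Y_i=\mathbb E[X_i\mid Z_{1:n}]$. Hence, with $Y_\infty=0$, every index $s$ chosen from the reports satisfies
$$
\mathbb E[X_s]=\sum_{i=1}^n\mathbb E\big[X_i\mathbf 1\{s=i\}\big]=\sum_{i=1}^n\mathbb E\big[Y_i\mathbf 1\{s=i\}\big]=\mathbb E[Y_s]. \tag{2}
$$
The private prophet therefore selects the largest posterior mean, and its value is
$$
\mathcal L_\varepsilon(\mathbf X)=\sup_{Q_{1:n}\in\mathcal Q_\varepsilon^n}\mathbb E\Big[\max_{i\in[n]}Y_i\Big].
$$

The *threshold rule* with threshold $T\in[0,\infty]$ and deadline $k\in[n]$ stops at the first $i<k$ with $Y_i>T$, and stops at $k$ if there is no such $i$.

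## 4 Competitive Ratio Against Private Prophet

The first assertion below is Theorem 6.3 of Azize et al. [2026]. The second is the strengthening that our proof gives.

**Theorem 1.** *For all $\varepsilon\ge0$ and $n\ge2$,*
$$
\inf_{\mathbf X\in\mathcal C_n}\frac{\mathcal W_\varepsilon(\mathbf X)}{\mathcal L_\varepsilon(\mathbf X)}=\frac{1+e^{-\varepsilon}}2 .
$$
*Moreover, for all $n\ge1$, $\mathbf X\in\mathcal C_n$ and $Q_{1:n}\in\mathcal Q_\varepsilon^n$, some threshold rule $\tau$ satisfies $\mathbb E[X_\tau]\ge C_\varepsilon\,\mathbb E[\max_i Y_i]$.*

The original statement does not exclude $n=1$ from the equality, but in that case the ratio is trivially $1$, as its proof notes. We prove the lower bound in Sections 4.1 and 4.2, and the upper bound in Section 4.3.

### 4.1 Posterior Means under Local DP

The lower bound needs only the following consequence of privacy.

**Lemma 2.** *For any $\varepsilon$-LDP mechanisms and every $i\in[n]$,*
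$$
\mu_i/K\ \le\ Y_i\ \le\ K\mu_i. \tag{3}
$$

*Proof.* Drop the index $i$ and fix a measurable set $S$. By (1),
$$
K^{-1}Q(S\mid x')\le Q(S\mid x)\le K\,Q(S\mid x').
$$
Multiply by $x\ge0$, and integrate both $x$ and $x'$ against the law of $X$. This gives
$$
K^{-1}\mu\,\mathbb P(Z\in S)\ \le\ \mathbb E\big[X\mathbf 1\{Z\in S\}\big]\ \le\ K\mu\,\mathbb P(Z\in S).
$$
The middle term equals $\mathbb E[Y\mathbf 1\{Z\in S\}]$. The events $\{Y>K\mu\}$ and $\{Y<\mu/K\}$ have the form $\{Z\in S\}$, so both have probability zero. ∎

### 4.2 A Single-Threshold Stopping Rule

The next proposition does not involve mechanisms.

**Proposition 3.** *Let $Y_1,\dots,Y_n$ be independent nonnegative random variables with finite means $\mu_i$, satisfying (3), and let $M=\max_iY_i$. Then some threshold rule $\tau$ satisfies $\mathbb E[M]\le 2p\,\mathbb E[Y_\tau]$.*

*Proof.* **The rule.** Let $m=\max_i\mu_i$, so that $M\le Km$. The function $f(t)=\mathbb E[\max(t,M)]$ is continuous, with $f(0)\ge0$ and $f(Km)=Km\le 2p\,Km$. So there is $T\in[0,Km]$ such that
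$$
\mathbb E[\max(T,M)]=2pT. \tag{4}
$$
As $\mathbb E[M]\le 2pT$, it suffices to find a threshold rule with $\mathbb E[Y_\tau]\ge T$.

If $m\ge T$, stop at an index of largest mean, which is a rule with infinite threshold. Assume now that $m<T$, so that $M\le KT$. Let $k$ be the last index with $K\mu_k\ge T$, which exists because $T\le Km$. Then $T\in[\mu_k/K,K\mu_k]$, and $Y_j\le T$ for all $j>k$. Let $\tau$ be the rule with threshold $T$ and deadline $k$.

**Two convexity bounds.** We have
$$
\mathbb E[\max(t,M)]\le p\,(T+t)\qquad\text{for } t\in[T,KT], \tag{5}
$$
$$
\mathbb E[\max(t,Y_k)]\le p\,(t+\mu_k)\qquad\text{for } t\in[\mu_k/K,K\mu_k]. \tag{6}
$$
Indeed, in each line the left side is convex in $t$, the right side is affine, and the two sides agree at both endpoints. The common endpoint values are $2pT$ and $KT$ in (5), and $\mu_k$ and $K\mu_k$ in (6).

**The payoff.** We claim that for every $i\le k$,
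$$
\mathbb E\big[\max(T,M)\,\mathbf 1\{\tau=i\}\big]\le p\,\mathbb E\big[(T+Y_i)\,\mathbf 1\{\tau=i\}\big]. \tag{7}
$$

- Let $i<k$. On $\{\tau=i\}$ we have $Y_i\in[T,KT]$ and $\max(T,M)=\max(Y_i,\dots,Y_n)$. By independence, the conditional expectation of the latter given $Y_{1:i}$ is at most $f(Y_i)$. By (5), this is at most $p(T+Y_i)$.
- Let $i=k$. On $\{\tau=k\}$ we have $\max(T,M)=\max(T,Y_k)$. This event depends only on $Y_{1:k-1}$, so it is independent of $Y_k$. Now (6) at $t=T$ gives (7).

Summing (7) over $i\le k$ and using (4) yields $2pT\le p\,(T+\mathbb E[Y_\tau])$, that is, $\mathbb E[Y_\tau]\ge T$. ∎

### 4.3 Tight Competitive Ratio

For the upper bound we use the instance of Azize et al. [2026], a constant followed by a long shot, and evaluate it directly.

**Proposition 4.** *Let $n\ge2$ and $\alpha\in(0,1)$. Let $X_1=1$, let $X_2$ equal $1/\alpha$ with probability $\alpha$ and $0$ otherwise, and let $X_i=0$ for $i>2$. Then $\mathcal W_\varepsilon(\mathbf X)\le1$ and $\mathcal L_\varepsilon(\mathbf X)\ge p(2-\alpha)$.*

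*Proof.* For any mechanisms and any stopping time, the event $\{\tau=1\}$ is independent of $X_2$. Hence
$$
\mathbb E[X_\tau]\le\mathbb P(\tau=1)+\mathbb P(\tau\ne1)\,\mathbb E[X_2]=1.
$$
The prophet can apply randomized response to $\mathbf 1\{X_2>0\}$, select agent $2$ if the report is $1$, and select agent $1$ otherwise. The outcomes in which the report is truthful already contribute $\alpha p\cdot\frac1\alpha+(1-\alpha)p=p(2-\alpha)$. By (2), this is a lower bound on $\mathcal L_\varepsilon(\mathbf X)$. ∎

*Proof of Theorem 1.* Fix $\mathbf X$ and $Q_{1:n}$. By Lemma 2, the posterior means satisfy the hypothesis of Proposition 3. Together with (2), this gives a threshold rule $\tau$ such that
$$
\mathcal W_\varepsilon(\mathbf X)\ge\mathbb E[X_\tau]=\mathbb E[Y_\tau]\ge C_\varepsilon\,\mathbb E\Big[\max_iY_i\Big].
$$
This proves the second assertion. Taking the supremum over $Q_{1:n}$ gives $\mathcal W_\varepsilon(\mathbf X)\ge C_\varepsilon\mathcal L_\varepsilon(\mathbf X)$. For $n\ge2$, letting $\alpha\to0$ in Proposition 4 shows that the infimum is at most $1/(2p)=C_\varepsilon$. ∎

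**Remark 1.** A threshold rule needs only the bit $\mathbf 1\{Y_i>T\}$ from agent $i$. This bit is a function of $Z_i$, so it is itself an $\varepsilon$-LDP report. The prophet in Proposition 4 also uses one bit. The ratio therefore remains $C_\varepsilon$ when either party is restricted to binary mechanisms, which recovers the remark of Azize et al. [2026] on binary prophets. It also remains $C_\varepsilon$ for strictly positive values, as one sees by adding a small constant to every value in Proposition 4.

## 5 Conclusion and Future Work

The constant $(1+e^{-\varepsilon})/2$ follows from the bound (3) on posterior means alone. The guarantee therefore holds for any independent signals that satisfy (3), whether or not they come from private mechanisms.

Azize et al. [2026] ask whether a policy with a fixed threshold can reach $C_\varepsilon$. Theorem 1 shows that one threshold on the posterior means and a deadline are enough, once the prophet's mechanisms are given. It does not say how to compute those mechanisms. A second direction is approximate LDP, where Lemma 2 fails because a report may reveal the value with small probability.

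## A The Optimal Rule and the Non-private Benchmark

Azize et al. [2026] prove two other theorems, neither of which is used above. For completeness we give condensed proofs. The triangle argument in A.1 and the reporting probabilities in A.2 are theirs.

### A.1 The optimal private stopping rule (their Theorem 4.4)

*Set $W_{n+1}=0$, and let $W_i$ be the largest of*
$$
W_{i+1},\qquad \mu_i,\qquad \mathbb E\big[p\max(X_i,W_{i+1})+(1-p)\min(X_i,W_{i+1})\big].
$$
*In these three cases, let agent $i$ report respectively the constant $0$, the constant $1$, or randomized response on $\mathbf 1\{X_i\ge W_{i+1}\}$. Then stopping at the first report equal to $1$ is optimal, and $\mathcal W_\varepsilon(\mathbf X)=W_1$.*

*Proof.* For any policy, we show by backward induction that $\mathbb E[X_\tau\mathbf 1\{\tau\ge i\}]\le W_i\,\mathbb P(\tau\ge i)$. This is trivial if $i=n+1$ or $\mathbb P(\tau\ge i)=0$. Otherwise, put $w=W_{i+1}$.

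Given $Z_{1:i-1}$, the policy stops at $i$ when $Z_i$ lies in some set $S$. Let $\varphi(x)$ be the average of $Q_i(S\mid x)$ over $Z_{1:i-1}$ conditioned on $\tau\ge i$, and let $a=\inf\varphi$ and $b=\sup\varphi$. By independence and the induction hypothesis,
$$
\mathbb E[X_\tau\mid\tau\ge i]\le w+\mathbb E[(X_i-w)\varphi(X_i)]\le w+b\,\mathbb E[(X_i-w)_+]-a\,\mathbb E[(w-X_i)_+].
$$
Applying (1) to $S$ and its complement gives $b\le Ka$ and $1-a\le K(1-b)$. Since $0\le a\le b\le1$, the point $(a,b)$ lies in the convex hull of $(0,0)$, $(1,1)$ and $(1-p,p)$. At these points the right side takes the three values in the statement, so it is at most $W_i$. The stated policy gives equality throughout. ∎

### A.2 The ratio against non-private stopping (their Theorem 5.1)

*Let $\mathcal V(\mathbf X)$ be the optimal stopping value when the $X_i$ are observed directly. Then*
$$
\inf_{\mathbf X\in\mathcal C_n}\frac{\mathcal W_\varepsilon(\mathbf X)}{\mathcal V(\mathbf X)}=\frac{K}{n-1+K}.
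$$

*Proof.* By classical backward induction [Chow et al., 1971], $\mathcal V(\mathbf X)$ is attained by a rule $\sigma=\min\{i:X_i\ge v_i\}$, where the $v_i$ are constants and $v_n=0$. Let agent $i<n$ report $1$ with probability $K/(n-i+K)$ if $X_i\ge v_i$, and with probability $1/(n-i+K)$ otherwise. Let agent $n$ always report $1$. These binary mechanisms are $\varepsilon$-LDP, because for $i<n$ the two likelihood ratios are $K$ and $(n-i+K-1)/(n-i)\le K$.

Given values for which $\sigma=i$, the first report equal to $1$ is that of agent $i$ with probability
$$
\frac{K}{n-i+K}\prod_{j<i}\frac{n-j-1+K}{n-j+K}=\frac K{n-1+K}.
$$
Since the values are nonnegative, stopping at that report proves the lower bound.

For the upper bound, let $X_n=1$, and let each earlier value equal $1/(K\alpha)$ with probability $\alpha$ and $0$ otherwise. Then $Y_n=1$, and Lemma 2 gives $Y_i\le1$ for $i<n$. So $\mathcal W_\varepsilon(\mathbf X)\le1$ by (2). Stopping at the first nonzero value shows that
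$$
\mathcal V(\mathbf X)\ge\frac{1-(1-\alpha)^{n-1}}{K\alpha}+(1-\alpha)^{n-1},
$$
and the right side tends to $(n-1+K)/K$ as $\alpha\to0$. ∎
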